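\documentclass[pre,onecolumn,notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Abet}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Long Strop for a Typical Razor:\\
Quantum Compression of Randomly Wired $\epsilon$-Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinite cryptic order is the rule among small \eMs, which suggests that a
typical process rewards long quantum codewords. How large is the reward, and
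how long must the codewords be? We answer this for $n$-state machines wired
uniformly at random over a fixed alphabet. They are either topological (and
not equivalent to a fair die) or carry independent emission probabilities
bounded away from zero. At all horizons $L$ at once, the q-machine costs
$(1-\theta)\log n+O(1)$ qubits, where $\theta=\theta(L)$ is explicit. For
$L\ge1$ the Holevo lower bound from the word-and-state measurement is
$\log(1/\theta)+O(\log\log n)$. Both error bounds hold in probability.
Consequently the quantum advantage stays bounded up to horizon $n/\log n$,
however cryptic the process. A random topological machine eventually saves a
positive fraction of its memory, but this fraction does not concentrate: its
limit law comes from a Poisson branching process. The proofs rest on showing
that the pairwise-merger machine of a random automaton mixes rapidly.
\end{abstract}

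\maketitle

Much of what is known about quantum models of classical processes was learned
from examples built by hand. A pair of biased coins showed that qubits can
replace bits at a discount \cite{Gu}. Cyclic walks and long-range spin chains
showed that the discount can be arbitrarily large \cite{Garner,Extreme}. Such
examples are chosen for their symmetry. What should one expect from a process
that nobody designed?

Mahoney, Aghamohammadi, and Crutchfield offered a reason for optimism
\cite{Strop}. Their q-machine encodes $L$ future symbols, and its signal states
keep gaining overlap until $L$ reaches the cryptic order. They pointed to a
census of six-state machines in which that order is nearly always infinite
\cite{James}, tested random members of the topological \eM\ library
\cite{Library}, and concluded that long horizons are generally worthwhile.

An infinite cryptic order says that overlaps never stop growing. It does not
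say how much compression the growth buys, or when. Does a typical large machine
save a few qubits or most of its memory? Is the saving there at a horizon
comparable to the mixing time, or only much later? Is it the same for nearly
all machines?

In the following we determine the whole curve $C_q(L)$ of a randomly wired
machine, to within a bounded number of qubits. Earlier work gives closed forms
for any one machine \cite{Riechers}, and a general upper bound on quantum
memory in terms of the excess entropy \cite{Echoes}. We know of no earlier
asymptotic result for the q-machines of randomly wired processes.

\paragraph*{Costs and their floor}
A finite unifilar machine emits symbol $x$ from state $i$ with probability
$p(x|i)$ and then moves to $f_x(i)$. For a word $w$, write $p(w|i)$ for its
probability and $f_w(i)$ for the state it leads to. Let $P$ be the
state-to-state transition matrix, and suppose that it has a unique stationary
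distribution $\pi$. Discarding transient states and identifying states with the
same future distribution gives the \eM\ of the generated process
\cite{Travers}. Write $[i]$ for the causal state containing $i$. The signal
states and their cost are
\begin{align*}
\ket{\eta_i(L)}=\sum_{w\in\Abet^L}\sqrt{p(w|i)}\,\ket{w}\ket{[f_w(i)]},
\qquad
C_q(L)=S\Big(\sum_i\pi_i\ket{\eta_i(L)}\bra{\eta_i(L)}\Big),
\end{align*}
where $S$ is the von Neumann entropy and logarithms are base $2$. At $L=0$ the
cost is the statistical complexity $\Cmu$. The \emph{advantage} is
$\Cmu-C_q(L)$.

Measuring the word and the final causal state reveals
\begin{align*}
I(L)=\operatorname{I}[\St_0:X_{0:L},\St_L]
\end{align*}
bits about the initial causal state. By the Holevo bound, $I(L)\le C_q(L)$, so
we call $I(L)$ the \emph{floor}. It decreases from $\Cmu$ to the excess entropy
$\EE$, and $\Cmu-I(L)$ is the length-$L$ approximation to the crypticity
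$\Cmu-\EE$ \cite{Cryptic}. Values at $L=\infty$ are limits.

\section*{Results}

\subsection{Randomly Wired Machines}

Fix an alphabet $\Abet$ of size $m\ge2$ and take $n$ states. Each of the $mn$
\emph{slots} $(i,x)$ receives an independent, uniformly random target $f_x(i)$.
Emission probabilities are assigned independently of this wiring, in one of two
ways. Each comes with a \emph{leak parameter} $\gamma$, which compares how fast
the output distinguishes two states with how fast the wiring merges them.

\emph{Topological ensemble.} Forbid each slot independently with probability
$1/(n+1)$, so that all $(n+1)^{mn}$ partial transition tables are equally
likely. Every state emits its allowed symbols with equal probability, as in the
library of Ref.~\cite{Library}. (With probability $O(1/n)$ some state has no
allowed symbol. We ignore this event.) A state with a forbidden slot is a
\emph{defect}. With $F$ the set of defects, put
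\begin{align}
\gamma=2\big(1-\sqrt{1-1/m}\,\big)\,n\,\pi(F).
\label{eq:gammaT}
\end{align}
If $\gamma=0$, no defect is recurrent and the process is a fair die.

\emph{Weighted ensemble.} Fix an atomless law on probability vectors over
$\Abet$ whose entries are all at least some $\delta>0$. Let $\bar q$ be its
mean and let $q_1,\dots,q_n$ be independent samples. For a bias strength
$\beta\in(0,1]$, which may depend on $n$ in any way, put
\begin{align}
p(\cdot|i)=(1-\beta)\bar q+\beta q_i,\qquad
b=\sum_x\big(\Ex\sqrt{p(x|1)}\big)^2,\qquad \gamma=n(1-b).
\label{eq:gammaW}
\end{align}
Here $\gamma$ is of order $n\beta^2$, and there are no defects.

We write \emph{whp} for ``with probability tending to one as $n\to\infty$''.
We write $Z=\OP(c_n)$ when $Z/c_n$ is bounded in probability, and
\emph{uniformly in $L$} means that the supremum over $L$ is taken first. In
both ensembles $\pi$ is unique whp, as we show in the Methods.

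\subsection{The Cost at Every Horizon}

Everything is governed by one function:
\begin{align}
\theta(L)=\frac{1-e^{-(1+\gamma)L/n}}{1+\gamma}.
\label{eq:theta}
\end{align}

\begin{theorem}\label{thm:cost}
In the weighted ensemble, and in the topological ensemble conditioned on
$\gamma>0$,
\begin{align*}
C_q(L)=\big(1-\theta(L)\big)\log n+\OP(1)
\end{align*}
uniformly in $0\le L\le\infty$. In particular, $\Cmu=\log n+\OP(1)$.
\end{theorem}

\begin{theorem}\label{thm:floor}
Under the same assumptions,
\begin{align*}
I(L)=\log\frac1{\theta(L)}+\OP(\log\log n)
\end{align*}
uniformly in $1\le L\le\infty$. In particular,
$\EE=\log(1+\gamma)+\OP(\log\log n)$.
\end{theorem}

Since $\theta(L)\le L/n$, the advantage is $\OP(1)$ for all $L\le n/\log n$.
The floor can drop much earlier.

The intuition is as follows. Two paths reading the same symbols merge at rate
$1/n$ and are told apart at rate $\gamma/n$, and $\theta(L)$ is the chance that
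the merger comes first and occurs by time $L$. A typical word thus merges a
state with about $n\theta$ others, hiding $\log(n\theta)$ bits. However,
different words choose different partners, and an overlap averages over words.
The result is a nearly constant overlap $\theta$ between all pairs. This
produces one eigenvalue $\theta$ and leaves the remaining weight spread over
order $n$ dimensions.

\subsection{Examples}

\subsubsection{Topological machines}

A random partial table has only a few forbidden slots, each at a state of
stationary weight about $1/n$. So the two rates are comparable without any
tuning. Let $Z_t$ be the size of generation $t$ in a branching process with one
ancestor and Poisson$(m)$ offspring, and let $W=\lim_t Z_t/m^t$.

\begin{theorem}\label{thm:top}
In the topological ensemble, $\Pr(\gamma>0)\to\Pr(W>0)$. Conditioned on
$\gamma>0$, the parameter $\gamma$ converges in distribution to
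\begin{align*}
\gamma_*=\frac{2W}{1+\sqrt{1-1/m}}\quad\text{conditioned on }W>0 .
\end{align*}
Under this conditioning $\EE/\Cmu\to0$ in probability, and for each
$t\in(0,\infty]$,
\begin{align*}
\frac{C_q(\lfloor tn\rfloor)}{\Cmu}\ \longrightarrow\
\frac{\gamma_*+e^{-(1+\gamma_*)t}}{1+\gamma_*}\quad\text{in distribution.}
\end{align*}
\end{theorem}

For two symbols, $\Pr(W>0)\approx0.797$ and $\gamma_*=(4-2\sqrt2)W$. On the
event that it is positive, $W$ has a positive density on $(0,\infty)$
\cite{AN}. The limiting compression ratio $\gamma_*/(1+\gamma_*)$ therefore
ranges over all of $(0,1)$. However large the machine, the fraction of memory
saved is decided by the wiring just upstream of a handful of forbidden
transitions.

The two time scales are far apart. At $L=\sqrt n$ the floor has fallen to about
half of $\Cmu$, while the advantage is still bounded. At $L=\infty$ the floor
is negligible, while the q-machine still pays a positive fraction of $\Cmu$.

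\subsubsection{Weighted machines}

For fixed $\beta$ the advantage is $\OP(1)$ at every horizon. Weakening the
bias makes the process more cryptic, but for a long while this does not help.
With $\beta^2=n^{-\alpha}$, Theorems \ref{thm:cost} and \ref{thm:floor} give
the following limits in probability:
\begin{center}
\begin{tabular}{c|cc}
 & $\quad\EE/\Cmu\quad$ & $\quad C_q(\infty)/\Cmu\quad$\\ \hline
$0\le\alpha<1$ & $1-\alpha$ & $1$\\
$\alpha>1$ & $0$ & $0$
\end{tabular}
\end{center}
The excess entropy declines steadily, whereas the quantum cost jumps. More
precisely, the advantage is $\OP(1)$ if $\beta^2\ge(\log n)/n$, and
$C_q(\infty)$ itself is $\OP(1)$ if $\beta^2\le1/(n\log n)$.

Over part of this range, no other choice of signal states does better.

\begin{corollary}\label{cor:all}
In the weighted ensemble with $\beta\ge n^{-1/4}$, assign to the causal states
any density operators $\omega_i$ such that, for each $L$, a single measurement
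turns every $\omega_i$ into the distribution $p(\cdot|i)$ on $\Abet^L$. Then
$S(\sum_i\pi_i\omega_i)\ge\Cmu-\OP(1)$, uniformly over such assignments.
\end{corollary}

At $\beta=n^{-1/4}$, half of the memory is cryptic, yet such encodings save
only a bounded number of qubits.

\subsection{Merging Under a Random Word}

The analysis also yields a classical result. Random automata have short
synchronizing words \cite{Nicaud,CP}, and Fish and Reyzin asked how quickly a
\emph{random} word merges two states \cite{FR}. Quattropani and Sau obtained an
exponential law for two walkers reading independent words \cite{QS}. Overlaps
require a common word, and for that case we know of no earlier proof.

\begin{corollary}\label{cor:merge}
Feed one sequence of independent uniform symbols to all states of a uniformly
wired complete automaton, with $m\ge2$ fixed. Whp, every pair of states merges
in expected time at most $(1+o(1))n$. For all but a vanishing fraction of
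pairs, the merging time divided by $n$ is asymptotically exponential with mean
one.
\end{corollary}

\section*{Methods}

If the wiring were redrawn at each step, Eq.~(\ref{eq:theta}) would be
immediate. The difficulty is that over $n$ steps the same slots are reused many
times, and that order $n^2$ pairs of states share only $mn$ random choices. We
show that a pair forgets its start in polylogarithmic time. After that, only
short paths need to be counted.

Several tools are borrowed. The weighted pairwise-merger machine and the Gram
matrix reduction are from Refs.~\cite{Strop,Riechers}. Counting coincidences
along gradually revealed paths goes back to Broder and Shamir \cite{BS}, and
was applied to random permutations acting on tuples in Ref.~\cite{FJRST}. For a
single walker on a random digraph, Bordenave, Caputo, and Salez proved mixing
through lower bounds on transition probabilities, and described stationary
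weights by a branching martingale \cite{BCS}. That fast mixing leads to
exponential hitting times is a principle of Aldous \cite{Aldous}.

\subsection{Runs and Coincidences}

We allow $\beta=0$ as an auxiliary case. In the weighted ensemble
$1-b=\sum_x\operatorname{Var}\sqrt{p(x|1)}$ is of order $\beta^2$, because the
square root is bi-Lipschitz on $[\delta,1]$.

In the topological ensemble the number of forbidden slots tends in law to
Poisson$(m)$, and whp no state has two. We therefore condition on the forbidden
slots, with $|F|$ fixed and one per defect, and let constants depend on $|F|$.
There we set $b=1$, $\delta=1/m$, and $\bar q$ uniform. Forbidden slots keep
their targets, so $f_w$ is always defined. Conditioning on $\gamma>0$ and
passing to causal states are postponed to Sec.~\ref{sec:entropy}.

Put $\kappa=\sqrt{1-\delta}$. Outside $F$, no symbol has probability above
$\kappa^2$.

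A \emph{run} consists of two walkers at $y=(i,j)$ with $i\ne j$. With
probability $\sqrt{p(x|i)p(x|j)}$, both read $x$. With the remaining
probability
\begin{align*}
\ell(y)=\tfrac12\sum_x\big(\sqrt{p(x|i)}-\sqrt{p(x|j)}\big)^2
\end{align*}
the run \emph{leaks}. If the walkers land on the same state it \emph{merges},
and $h(y)$ denotes the probability of this in one step. Either event ends the
run. In the weighted ensemble $\ell=O(\beta^2)=O(1-b)$ everywhere.

Let $\zeta$ be the substochastic transition matrix of live runs. Let $r_t(y)$,
$\ell_t(y)$, and $G_t(y)$ be the probabilities of being alive, having leaked,
and having merged after $t$ steps. A diagonal pair counts as already merged.
Then
\begin{align}
G_L(i,j)&=\sum_{w\in\Abet^L}\sqrt{p(w|i)p(w|j)}\;\mathbf 1[f_w(i)=f_w(j)],
\nonumber\\
G_{t+L}&=G_t+\zeta^tG_L,\qquad G_t+\ell_t+r_t=1 .
\label{eq:basic}
\end{align}
Write $U$ for the uniform distribution on all $n^2$ pairs, and $U(\phi)$ for
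the mean of a function $\phi$.

To average over machines, we reveal the wiring only when walkers need it. A
\emph{draw} is the choice of a uniform starting state or the first use of a
slot. Each draw is uniform and independent of everything before it. A
\emph{coincidence} is a draw that lands in $F$ or on a state already seen. With
at most $d$ draws and $j$ fixed,
\begin{align}
\Pr(\text{at least $j$ coincidences})=O\big((d^2/n)^j\big).
\label{eq:coin}
\end{align}
If all starts are drawn, counting vertices and edges of the revealed graph,
with directions ignored, gives
\begin{align}
\#\text{coincidences}=(\#\text{starts}-\#\text{components})
+\#\text{independent cycles}+\#\text{defects visited}.
\label{eq:count}
\end{align}
Before the first coincidence, walkers sit on new states with independent
emission vectors. Each step of a run then avoids leaking with probability $b$.

\begin{lemma}\label{lem:pre}
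Let $K=\log^{17}n$. Whp, for all states $v$, times $t\le\log^5n$, and words $w$
of length $t$,
\begin{align*}
\sum_uP^t(u,v)\le K,\qquad |f_w^{-1}(v)|\le K .
\end{align*}
On this event, a run started from $U$ is alive at time $t$ with a given walker
at $v$ with probability at most $K/n$.
\end{lemma}

\begin{proof}
Let $Z$ be either quantity. Then $\Ex(Z/n)^k$ is the probability that $k$
walkers with independent uniform starts, following $P$ or reading $w$, all end
at $v$. Reveal them in turn. Each must make a draw that lands on $v$ or on a
state seen by an earlier walker. This has conditional probability at most
$k(t+1)^2/n$. Hence $\Pr(Z>2k(t+1)^2)\le2^{-k}$. Take $k=\lceil\log^6n\rceil$
and a union bound.

For the last claim, bound $\sqrt{p(w|i)p(w|j)}$ by $\frac12[p(w|i)+p(w|j)]$ and
sum over $(i,j,w)$ with $f_w(i)=v$. The sums of $p(w|i)$ and of $p(w|j)$ are
each at most $nK$.
\end{proof}

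\subsection{A Run Forgets Its Start}

\begin{proposition}\label{prop:mix}
There are constants $C,\eta>0$ with the following property. Let
$C\log n\le t_0\le\log^4n$, $s=\lfloor\frac1{10}\log_mn\rfloor$, and
$t_1=t_0+s+1$. Whp there are numbers $c(y)\in[0,1]$ such that
\begin{align*}
\max_y\big\|\zeta^{t_1}(y,\cdot)-c(y)\,U\zeta^{t_0}\big\|_1=O(n^{-\eta}).
\end{align*}
Also, whp any two rows of $P^{t_1}$ are within $O(n^{-\eta})$ in $\ell_1$.
\end{proposition}

\begin{proof}
Choose $C$ so that $\kappa^{t_0}\le n^{-2}$. Choose $\eta\in(0,1/9)$ so small
that $M=\lceil n^{7\eta}\rceil$ satisfies $M^2s\kappa^{s/2}\to0$.

\emph{Step 1: most of the mass of $\zeta^{t_0}$ lies in small entries.} The
expectation of $\sum_{y,z}\zeta^{t_0}(y,z)^2$ is $n^2$ times the probability
that two runs from the same uniform pair are alive at time $t_0$ and at the
same place.

If they read different words, the two paths from each start contain a cycle.
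Every component then has a cycle, and Eq.~(\ref{eq:count}) gives at least two
coincidences. If the first run has at most one coincidence, its walkers are
never both on defects, so the second run copies its word with probability at
most $\kappa^{t_0}$. The expectation is therefore $O(t_0^4)$, and whp the sum
is at most $n^\eta$. With $\Lambda=n^{2\eta-2}$, this gives
\begin{align}
n^{-2}\sum_{y,z}\big(\zeta^{t_0}(y,z)-\Lambda\big)_+
\le\frac{n^\eta}{n^2\Lambda}=n^{-\eta}.
\label{eq:flat}
\end{align}

\emph{Step 2: short runs end on unused states.} Revealing everything within $s$
steps of one or two fixed states takes $O(n^{0.1})$ draws. By
Eq.~(\ref{eq:coin}) and a union bound, whp this exploration has at most one
coincidence from every state, at most two from every pair, and none from any
defect. Fix such a machine.

A path of length $s$ visits no defect twice. Thus, during its first $s$ steps
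and given its past, a run reads any prescribed $t$ symbols with probability at
most $\kappa^{t-|F|}$.

The exploration from one state is a tree with at most one extra edge. A path
from the root to a given state is determined by how often it uses that edge,
and each use after the first makes it longer. So at most two paths of length
$t\le s$ join two given states. It follows that a given walker of a run is at a
given state at time $t$ with probability $O(\kappa^t)$.

Start $M$ independent runs from $y$ and follow them for $s$ steps. Call the
family \emph{clean} if no final state of a surviving run occurs anywhere else
in the family. A clash between different runs has probability
$O(M^2s\kappa^s)$.

For a clash within a run, suppose that one walker's state at time $s$ equals
either walker's state at a time $t<s$. Trace the two paths backward from that
state for as long as they use the same slots, say for $d$ steps. The state
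reached is either entered by two different slots, or is a start entered by a
slot. So it is one of the at most two states on which a coincidence landed. If
$d\le s/2$, the walker is at such a state at some time at least $s/2$. If
$d>s/2$, the last $\lceil s/2\rceil$ symbols are prescribed by the earlier ones
and the lag $s-t$. These events have total probability $O(s\kappa^{s/2})$ per
run. Hence, for every $y$, the family is clean with probability at least $3/4$.

\emph{Step 3: resample the next step.} Add an absorbing state $\dagger$ for
ended runs, and let $Q$ be the resulting stochastic $t_0$-step kernel. Set
$\Lambda_z=\Lambda$ for pairs $z$ and $\Lambda_\dagger=1$. Define
$g_z(y')=\min\{Q(y',z),\Lambda_z\}$.

Let each surviving run choose its next symbol or leak. Let $J$ be the set of
runs that choose a symbol, $B$ the set of slots they are about to use, and
$y_l$, for $l\in J$, the pairs they reach. Define $g^B_z\le g_z$ in the same
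way as $g_z$, but counting only trajectories that use no slot of $B$.

First average over the wiring too. In a clean family, $B$ consists of $2|J|$
distinct unrevealed slots. Condition on the emissions, the runs so far, and all
targets outside $B$. This fixes every $g_z^B$ and leaves the $y_l$ independent
with law $U$. Put $\varepsilon=n^{-3\eta}$. By Hoeffding's inequality,
\begin{align}
\frac1M\sum_{l\in J}g^B_z(y_l)\ge\frac{|J|}M\,U(g_z^B)-\varepsilon\Lambda_z
\quad\text{for all }z,
\label{eq:H1}
\end{align}
except with probability at most $n^2e^{-2n^\eta}$. By Markov's inequality and a
union bound, whp the machine is such that, for every $y$, the family is clean
and violates Eq.~(\ref{eq:H1}) with probability at most $1/4$.

Now fix the machine. Put $c(y)=\Pr(1\in J)$ and
$\xi_y(z)=\Ex\big[\mathbf 1[1\in J]\,Q(y_1,z)\big]$. Then $\xi_y$ has total
mass $c(y)$ and agrees with $\zeta^{t_1}(y,\cdot)$ away from $\dagger$. The
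runs are independent, so Hoeffding's inequality gives, with probability at
least $3/4$,
\begin{align}
\frac{|J|}M\ge c(y)-\varepsilon,\qquad
\frac1M\sum_{l\in J}g_z(y_l)\le\xi_y(z)+\varepsilon\Lambda_z
\quad\text{for all }z .
\label{eq:H2}
\end{align}
Some family is therefore clean and satisfies both Eqs.~(\ref{eq:H1}) and
(\ref{eq:H2}). For its set $B$,
\begin{align*}
\xi_y(z)\ge\big(c(y)-\varepsilon\big)U(g_z^B)-2\varepsilon\Lambda_z .
\end{align*}
Here $\sum_z\varepsilon\Lambda_z\le2n^{-\eta}$. The differences
$UQ(z)-U(g_z^B)$ are nonnegative, and by Eq.~(\ref{eq:flat}) and
Lemma~\ref{lem:pre} they sum to at most $n^{-\eta}+4Mt_0K/n$. Consequently
\begin{align*}
\sum_z\big(c(y)\,UQ(z)-\xi_y(z)\big)_+=O(n^{-\eta}).
\end{align*}
The two measures have equal mass, so their $\ell_1$ distance is twice this sum.

For $P$, repeat the three steps with one walker, no absorbing state, and
$\Lambda=n^{2\eta-1}$. In Step 1 the prefactor is $n$, different words force
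one coincidence, and a first walk without coincidences is copied with
probability at most $\kappa^{t_0}$. Steps 2 and 3 are unchanged, with $c=1$.
\end{proof}

We now amplify the accuracy. The \emph{fast case} is the weighted ensemble with
$1-b>\log^{-2}n$, and there we take $t_0=\lfloor\log^4n\rfloor$. Everything
else is the \emph{slow case}, where we take $t_0=\lceil C\log n\rceil$. Set
$k=\lceil11/\eta\rceil$ and $T=kt_1$. The following statements hold whp.

The matrix $P^{t_1}$ contracts differences of distributions by $O(n^{-\eta})$.
So $\pi$ is unique, and the law $\pi^T$ after $T$ steps from a uniform state
satisfies
\begin{align}
\|\pi^T-\pi\|_1\le n^{-10}.
\label{eq:pi}
\end{align}

In the fast case, $\Ex\|U\zeta^{t_0}\|_1\le b^{t_0}+O(t_0^2/n)$.
Proposition~\ref{prop:mix} then gives $\max r_{t_1}=O(n^{-\eta})$, and hence
\begin{align}
r_T\le n^{-10},\qquad G_L\le G_T+n^{-10}\quad\text{for all }L .
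\label{eq:fast}
\end{align}

In the slow case, $\Ex[1-U(r_T)]\le T(1-b)+O(T^2/n)$, so
$U(r_T)=1-\OP(1/\log n)$. Define the probability distribution
$\nu=U\zeta^T/U(r_T)$. An antisymmetric function of $(z,z')$ integrates to zero
against $U\zeta^{t_0}\otimes U\zeta^{t_0}$. By Proposition~\ref{prop:mix},
$\zeta^{t_1}\otimes\zeta^{t_1}$ therefore shrinks its supremum norm by
$O(n^{-\eta})$, while preserving antisymmetry. Apply this $k$ times to
$\phi(z)-\phi(z')$, where $0\le\phi\le1$:
\begin{align*}
\big|\zeta^T\phi(y)\,r_T(y')-r_T(y)\,\zeta^T\phi(y')\big|=O(n^{-11}).
\end{align*}
Averaging $y'$ over $U$ gives, for all $y$ and all such $\phi$,
\begin{align}
\big|\zeta^T\phi(y)-r_T(y)\,\nu(\phi)\big|\le n^{-10}.
\label{eq:mix}
\end{align}

\subsection{Early Endings}

The next bound has no factor of $T$. This is what makes the error in
Theorem~\ref{thm:cost} bounded. Write
$\|\phi\|_\pi^2=\sum_{i,j}\pi_i\pi_j\phi(i,j)^2$.

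\begin{lemma}\label{lem:early}
$\|G_T\|_\pi^2=\OP(1/n)$. In the topological ensemble also
$\|\ell_T\|_\pi^2=\OP(1/n)$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:pi}) we may replace $\pi$ with $\pi^T$. Let $\Gamma(i,j)$ be
the probability that a length-$T$ word emitted from $i$ sends $i$ and $j$ to
the same state. Then $G_T(i,j)\le\frac12[\Gamma(i,j)+\Gamma(j,i)]$, so it
suffices to bound $\Ex\sum\pi^T_i\pi^T_j\Gamma(i,j)^2$.

Let a first walker take $T$ steps from a uniform start to $i$ and then emit two
independent continuations $w,w'$ of length $T$. Let a second walker take $T$
steps from its own uniform start to $j$, and from $j$ read each of $w$ and
$w'$. We need the probability that the walkers end together in both cases.

Outcomes with two or more coincidences contribute $O(T^4/n^2)$. Otherwise, by
Eq.~(\ref{eq:count}), the revealed graph is a tree without defects. Both routes
of the second walker then enter the first walker's paths through the same draw,
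at the same time $\tau\in\{0,\dots,2T\}$. For the endpoints to agree, this draw
must land where the first walker was at time $\tau$, which has probability
$1/n$. If $\tau\le T$, the second walker must then copy $T-\tau$ symbols of the
first. If $\tau>T$, the words $w$ and $w'$ must share their first $\tau-T$
symbols. The total is at most $n^{-1}\sum_\tau\kappa^{|\tau-T|}=O(1/n)$.

In the topological ensemble a run reads uniform symbols, and cannot leak, until
it meets a defect. So $\ell_T(i,j)\le H(i)+H(j)$, where $H(i)$ is the
probability that a walker from $i$ visits $F$ within $T$ steps. The expectation
of $\sum\pi^T_iH(i)^2$ is the probability that both continuations of the first
walker meet $F$. With just one coincidence, the revealed graph is a tree with
one defect, lying $d\ge0$ steps beyond $i$ on both continuations. This has
probability at most $\kappa^d|F|/n$. Summing over $d$ and adding $O(T^4/n^2)$
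finishes the proof.
\end{proof}

\subsection{The Two Rates}

In the slow case define the merging rate $a=\nu(h)$ and the total ending rate
$\lambda=\nu(h+\ell)$.

\begin{lemma}\label{lem:rates}
In the slow case,
\begin{align*}
a=\frac1n\Big(1+\OP\Big(\frac1{\log n}\Big)\Big),\qquad
\lambda=\frac{1+\gamma}n\Big(1+\OP\Big(\frac1{\log n}\Big)\Big).
\end{align*}
In the topological ensemble, $U(\zeta^T\ell)=\gamma/n+\OP(n^{-3/2})$.
\end{lemma}

\begin{proof}
Since $U(r_T)$ and $b^T$ are both $1-\OP(1/\log n)$, it suffices to estimate
$A=U(\zeta^Th)$ and $A'=U(\zeta^T\ell)$.

Runs whose only coincidence is a merger at the last draw give
$\Ex A\ge(1-O(T^2/n))\,b^{T+1}/n$. Next, $\Ex A^2$ is the probability that two
independently started runs both merge at step $T+1$. By Eq.~(\ref{eq:count})
this takes at least two coincidences, and exactly two only if the runs span
disjoint trees without defects. In such a tree the two paths share only their
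final state, because they enter it through different slots. Hence
$\Ex A^2\le(b^{T+1}/n)^2+O(T^6/n^3)$, and $A=b^{T+1}/n+\OP(n^{-4/3})$.

In the weighted ensemble, use $\ell=O(1-b)$ and separate outcomes with and
without a coincidence. This gives $\Ex A'\ge(1-O(T^2/n))\,b^T(1-b)$ and
$\Ex A'^2\le(b^{2T}+O(T^2/n))(1-b)^2$. So
$A'=(1-b)\big(b^T+\OP(n^{-1/3})\big)$.

In the topological ensemble, put
\begin{align*}
Y_t=m^{-t}\,\#\{(u,w):w\in\Abet^t,\ f_w(u)\in F\}.
\end{align*}
Consider three experiments in which two walkers with uniform starts read a
common word of length $T$. The word is produced by a run, or emitted by the
first walker, or chosen uniformly. In each, ask whether the first walker is on
$F$ at time $T$, requiring in the first that the run be alive. The second and
third probabilities are $\pi^T(F)$ and $Y_T/n$.

An outcome whose paths are disjoint and meet $F$ at no other time has
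probability $n^{-2}m^{-T}$ in all three experiments. Every other successful
outcome has at least two coincidences. So the three probabilities agree up to
$\OP(T^4/n^2)$. In particular,
\begin{align}
n\pi(F)=Y_T+\OP(n^{-1/2}).
\label{eq:piF}
\end{align}
Having both walkers on defects also takes two coincidences. Finally,
$\ell=1-\sqrt{1-1/m}$ when exactly one walker is on a defect, and $\ell=0$ when
neither is. With Eq.~(\ref{eq:gammaT}) this gives
$A'=\gamma/n+\OP(n^{-3/2})$.
\end{proof}

\begin{lemma}\label{lem:W}
In the topological ensemble, with $F$ random again, $n\pi(F)$ converges in
distribution to $mW$, and $\Pr(\gamma>0)\to\Pr(W>0)$.
\end{lemma}

\begin{proof}
Keep $F$ fixed at first. The number of slots pointing to a state is
Binomial$(mn,1/n)$. For fixed $t$, exploring $t$ steps backward from $F$
reveals $\OP(1)$ states and whp meets none twice. So $m^tY_t$ converges in law
to generation $t$ of a Poisson$(m)$ branching process with $|F|$ ancestors.

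Let $Y_t(v)$ be $Y_t$ with $F$ replaced by $\{v\}$, and let $t\le t'\le T$. By
symmetry, $\Ex\,Y_t(v)Y_{t'}(v)$ is $n$ times the probability that two walkers
with independent uniform starts and independent uniform words, of lengths $t$
and $t'$, end together. Reveal the longer path first. With a single
coincidence, the shorter one joins it $d$ steps before the end, for some
$0\le d\le t$, and copies $d$ symbols. Thus
$\Ex\,Y_t(v)Y_{t'}(v)=\sum_{d=0}^tm^{-d}+o(1)$, and
\begin{align*}
\Ex\big(Y_T(v)-Y_t(v)\big)^2\le m^{-t}+o(1).
\end{align*}
Let $n\to\infty$ and then $t\to\infty$. By Eq.~(\ref{eq:piF}), $n\pi(F)$ tends
in law to a sum of $|F|$ independent copies of $W$. A Poisson$(m)$ number of
copies sums to $mW$ in law, by the branching property.

If $\pi(F)>0$, then $Y_t>0$ for every $t$. So $\limsup\Pr(\gamma>0)$ is at most
the survival probability, which equals $\Pr(W>0)$ because the offspring
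variance is finite \cite{AN}. Convergence in distribution gives the matching
lower bound.
\end{proof}

It follows that conditioning on $\gamma>0$ preserves all our whp and $\OP$
statements, that the conditional law of $\gamma$ tends to that of $\gamma_*$,
and that $\gamma\ge n^{-1/4}$ whp under this conditioning.

\subsection{From Overlaps to Entropy}
\label{sec:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Consider the slow case. Applying $U\zeta$ to Eq.~(\ref{eq:mix}) gives
\begin{align}
\nu(\zeta\phi)=(1-\lambda)\nu(\phi)+O(n^{-10}),\qquad 0\le\phi\le1 .
\label{eq:eigen}
\end{align}
So $\nu(G_{L+1})=a+(1-\lambda)\nu(G_L)+O(n^{-10})$, with $\nu(G_0)=0$. Since
$\lambda\ge1/(2n)$ whp, for all $L$ we have
\begin{align*}
\nu(G_L)=\vartheta_L+O(n^{-9}),\qquad
\vartheta_L=\frac a\lambda\big(1-(1-\lambda)^L\big).
\end{align*}
Equations (\ref{eq:basic}) and (\ref{eq:mix}) now yield
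\begin{align}
G_{T+L}=G_T+r_T\,\vartheta_L+O(n^{-9}).
\label{eq:G}
\end{align}
Substitute $r_T=1-G_T-\ell_T$ and use $0\le\vartheta_{L+1}-\vartheta_L\le a$.
For all $L$, including $L<T$,
\begin{align*}
|G_L-\vartheta_L|\le G_T+\frac a\lambda\,\ell_T+O(T/n).
\end{align*}
In the weighted ensemble $\ell_T=O(T\gamma/n)$, so the middle term is $O(T/n)$
whp. In the topological ensemble it is at most $\ell_T$. Lemmas
\ref{lem:early} and \ref{lem:rates} give
\begin{align}
\sup_L\|G_L-\vartheta_L\|_\pi^2=\OP(1/n),\qquad
\sup_L|\vartheta_L-\theta(L)|=\OP(1/\log n).
\label{eq:L2}
\end{align}
For the second estimate we used $\lambda=\OP(\log^{-2}n)$ and
$\sup_{x\ge0}|e^{-(1+u)x}-e^{-x}|=O(|u|)$ as $u\to0$. In the fast case,
Eq.~(\ref{eq:L2}) holds with $\vartheta_L=0$, by Eq.~(\ref{eq:fast}),
Lemma~\ref{lem:early}, and $\theta\le1/\gamma\le(\log^2n)/n$.

Next we pass to causal states. For recurrent $i,j$, let
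$G'_L(i,j)=\braket{\eta_i(L)|\eta_j(L)}$. In the weighted ensemble all emission
vectors differ almost surely, so $G'_L=G_L$. In the topological ensemble, let
$y$ be a pair of recurrent states with the same future distribution. A run from
$y$ never leaks, so Eq.~(\ref{eq:mix}) gives $r_T(y)\nu(\ell)\le n^{-10}$.
Given $\gamma>0$, Lemmas \ref{lem:rates} and \ref{lem:W} show that
$\nu(\ell)\ge n^{-2}$ whp. Hence $G_T(y)\ge1-n^{-8}$ for every such $y$, and
\begin{align}
G_L\le G'_L\le G_{L+T}+n^{-8}.
\label{eq:sandwich}
\end{align}
As $\vartheta_{L+T}-\vartheta_L=O(T/n)$, Eq.~(\ref{eq:L2}) holds for $G'_L$
too.

The ensemble's density operator has the same nonzero spectrum as the matrix
$\sqrt{\pi_i\pi_j}\,G'_L(i,j)$. Let $\mu_1\ge\mu_2\ge\cdots$ be its
eigenvalues. Its squared Frobenius distance from the matrix
$\vartheta_L\sqrt{\pi_i\pi_j}$, whose spectrum is $(\vartheta_L,0,\dots,0)$, is
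at most some $V=\OP(1/n)$ that does not depend on $L$. We may take $V\ge1/n$.
By the Hoffman--Wielandt inequality, the ordered eigenvalues of two Hermitian
matrices are no farther apart in $\ell_2$ than the matrices are in Frobenius
norm \cite{Bhatia}. So
\begin{align*}
(\mu_1-\vartheta_L)^2+\sum_{j\ge2}\mu_j^2\le V .
\end{align*}
Jensen's inequality on $\mu_2,\mu_3,\dots$ and the dimension bound give
\begin{align*}
(1-\mu_1)\log\frac{1-\mu_1}V\le C_q(L)\le1+(1-\mu_1)\log n .
\end{align*}
Both sides equal $(1-\mu_1)\log n+\OP(1)$, and
$\mu_1=\theta(L)+\OP(1/\log n)$, all uniformly in $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The fidelity $\|\sqrt{\omega_i}\sqrt{\omega_j}\|_1$ cannot decrease under a
measurement \cite{NC}, and its square is at least $\tr\omega_i\omega_j$. The
fidelity of the two length-$L$ word distributions is $G_L+r_L$. Equation
(\ref{eq:fast}), or Eqs.~(\ref{eq:mix}) and (\ref{eq:eigen}), show that
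$\lim_Lr_L=O(n^{-9})$. Also $\vartheta_\infty=\OP(n^{-1/2})$, since $\gamma$ is
at least of order $\sqrt n$. By Eq.~(\ref{eq:L2}),
\begin{align*}
\tr\Big(\sum_i\pi_i\omega_i\Big)^2\le\|G_\infty+O(n^{-9})\|_\pi^2=\OP(1/n).
\end{align*}
Now use $S(\omega)\ge-\log\tr\omega^2$ and $\Cmu\le\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
Take $\beta=0$ and $\bar q$ uniform, so that $r_t=1-G_t$ is the tail of the
merging time. Equation (\ref{eq:G}) gives $r_t(y)=r_T(y)e^{-t/n}+o(1)$,
uniformly in $y$ and $t\ge T$. As $U(r_T)\to1$, almost all pairs have
$r_T(y)=1-o(1)$. Finally $\max_yr_{jn}(y)\le(e^{-1}+o(1))^j$ by the Markov
property, so the tails can be summed to bound the mean.
\end{proof}

\subsection{The Floor}

We need to know how many states remain occupied after a random word.

\begin{lemma}\label{lem:image}
Let $N_t$ be the size of the image of $f_w$, where $w$ has $t$ independent
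symbols with law $\bar q$. Let $\Ex_{\bar q}$ average over $w$ alone. Whp,
$\Ex_{\bar q}N_t\le(n/t)\log^{O(1)}n$ for all $1\le t\le n$.
\end{lemma}

\begin{proof}
Apply the preceding results to the same wiring with $\beta=0$ and no forbidden
slots. Suppose that $N$ states are occupied. By Lemma~\ref{lem:pre}, at least
$N(N-K)$ ordered pairs of them are still apart after any $T$ symbols. By
Eq.~(\ref{eq:mix}) and $a\ge1/(2n)$, the expected number of pairs merging at
the next step is at least $N(N-K)/(2n)-n^{-8}$.

A state at which such mergers occur accounts for at most $K^2$ of these pairs,
and lowers the number of occupied states by at least one. So
$u_j=\Ex_{\bar q}N_{j(T+1)}$ is nonincreasing and, by Jensen's inequality,
\begin{align*}
u_{j+1}\le u_j-\frac{u_j(u_j-K)}{2nK^2}+n^{-8}.
\end{align*}
While $u_j\ge2K$, this implies $1/u_{j+1}\ge1/u_j+1/(5nK^2)$. Hence
$u_j\le\max\{2K,\,5nK^2/j\}$. For $t\le T$ use $N_t\le n$.
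\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
For $L\ge1$ put $t=\min\{L,\lceil n/(1+\gamma)\rceil\}$. Since $\gamma\le n$,
$\theta(L)$ is within constant factors of $t/n$.

For the upper bound, $I(L)\le I(t)$. Replacing causal states by the machine's
own states $s_0,s_t$ can only raise the mutual information. By unifilarity,
\begin{align*}
I(t)\le\operatorname{I}[s_0:X_{0:t}]+\operatorname{H}[s_t|X_{0:t}].
\end{align*}
Let $D$ be the relative entropy of the law of $X_{0:t}$ from
$\bar q^{\otimes t}$. The conditional entropy is at most the mean of $\log N_t$
under the process. By the variational inequality for relative entropy, that
mean is at most $\log\Ex_{\bar q}N_t+D$. The chain rule gives
\begin{align*}
\operatorname{I}[s_0:X_{0:t}]+D
=t\sum_i\pi_i\,D_{\rm KL}\big(p(\cdot|i)\,\|\,\bar q\big)=O(t\gamma/n)=O(1).
\end{align*}
Indeed, each divergence is $O(\beta^2)$ in the weighted ensemble, and is
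bounded and supported on $F$ in the topological one. Lemma~\ref{lem:image} now
gives $I(L)\le\log(n/t)+O(\log\log n)$ whp.

For the lower bound we use the fact that a channel's cutoff rate is at most its
mutual information \cite{Gallager}:
$\operatorname{I}[X:Y]\ge-\log\sum_y\big(\sum_x\Pr(x)\sqrt{\Pr(y|x)}\big)^2$.
Here it reads
\begin{align*}
I(L)\ge-\log\sum_{i,j}\pi_i\pi_jG'_L(i,j).
\end{align*}
By Eqs.~(\ref{eq:fast}), (\ref{eq:G}), and (\ref{eq:sandwich}),
$G'_L\le G_T+\vartheta_L+O(n^{-8})$. Whp $\vartheta_L=O(t/n)$, because in the
slow case $\vartheta_L\le\min\{aL,a/\lambda\}$. Lemma~\ref{lem:pre} and
Eq.~(\ref{eq:pi}) give $\max_i\pi_i\le2K/n$, and so
\begin{align*}
\sum_{i,j}\pi_i\pi_jG_T(i,j)\le\sum_{i,j}\pi_i\pi_j\Gamma(i,j)\le2K^2/n .
\end{align*}
Therefore $I(L)\ge\log(n/t)-O(\log\log n)$ whp.
\end{proof}

Theorem~\ref{thm:top} follows by substituting Lemma~\ref{lem:W} into Theorems
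\ref{thm:cost} and \ref{thm:floor}.

\section*{Discussion}

We began by asking what quantum compression offers a process that nobody
designed. For random topological machines, the case for long horizons made in
Ref.~\cite{Strop} holds in a strong form. The one-step construction saves a
bounded number of qubits, while the full q-machine saves a positive fraction of
$\log n$. The horizon needed is proportional to the number of states, although
the state process mixes in logarithmic time. For emission probabilities of
fixed strength, long horizons add only a bounded amount.

The results also bear on the gap between $C_q(\infty)$ and $\EE$. The floor
responds to how many states a single word confuses. The q-machine responds to
how often the same two states are confused. In a randomly wired machine the
first number can be a large power of $n$ while the second probability is still
negligible, and the gap can then be nearly all of $\Cmu$.

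Two limitations remain. Our ensembles fix the size of the transition table, so
the number of causal states is random; we have not treated the library at one
exact size. Also, outside the range of Corollary~\ref{cor:all}, our lower
bounds concern the q-machine itself. Well-chosen phases can lower its cost
\cite{Liu}. Whether they, or any other encoding, can change the random ratio
$\gamma_*/(1+\gamma_*)$ is open.

\end{document}
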